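# The BFGS Method Can Fail on a $C^2$ Convex Problem with a Single Bound Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quasi-Newton method of Josephy type for minimizing a convex function over a closed convex set, with the undamped BFGS update and a line search. Without constraints, Powell proved in 1976 that the method with Wolfe steps converges globally for every $C^2$ convex function with bounded level sets. We prove that this theorem does not survive the addition of one bound constraint. There is a strictly convex, coercive $C^2$ function of three variables, with bounded Hessian, for which the method on a half-space or on the nonnegative orthant, started from the identity matrix, converges to a nonstationary point. The same sequence is generated by exact line search and by Armijo backtracking with any parameters fixed in advance. In the other direction, for convex functions with Lipschitz gradient and bounded level sets, the objective values converge to the minimum if the feasible set is bounded or if a fixed bound is imposed on the search directions.

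## 1 Introduction

This paper concerns the convex optimization problem

$$\text{minimize}\quad h(x)\quad\text{subject to}\quad x\in C, \tag{1}$$

where $h:\mathbb R^n\to\mathbb R$ is convex and differentiable and $C\subset\mathbb R^n$ is nonempty, closed and convex. Its solutions are those of the generalized equation $0\in\nabla h(x)+N_C(x)$, where $N_C$ is the normal cone mapping.

Quasi-Newton methods for generalized equations go back to Josephy [11]. Their local convergence under metric regularity was established by Aragón Artacho et al. [2] and, with additional constraints, by Andreani, Carvalho, Secchin and Silva [1]; see also [7]. The concluding section of [1] proposes to solve (1), for $h$ of class $C^2$, through the subproblems

$$\nabla h(x_k)+B_kd_k+N_C(x_k+d_k)\ni0 \tag{2}$$

and the BFGS update

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=\nabla h(x_{k+1})-\nabla h(x_k). \tag{3}$$

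We study this iteration with a line search along $d_k$. For polyhedral $C$ it is sequential quadratic programming from a feasible point. It is also the proximal BFGS method [12] for the indicator function of $C$.

For $C=\mathbb R^n$, the basic global result is due to Powell [16]. If $h$ is convex and $C^2$ with bounded level sets, and the steps satisfy the Wolfe conditions, then $h(x_k)$ tends to the minimum for every $x_0$ and every positive definite $B_0$. Nothing has to be assumed about the later matrices. Extensions appear in [5, 6], complexity bounds in [9], and linear equality constraints are treated in [23]. With inequality constraints, the standard line search analyses assume uniform spectral bounds on $B_k$; see for instance [10, 12]. Formula (3) does not enforce such bounds. It is therefore natural to ask whether Powell's theorem holds for (2)–(3).

Our main result, Theorem 4.1, is that it does not. The example has three variables, the single constraint $x_3\ge0$, and $B_0=I$. The objective is $C^2$ and coercive, and its Hessian is bounded and is positive definite at all points but one. Every update is well defined and every line search is exact. Nevertheless, the iterates converge to a point that is not a solution. Earlier failures of BFGS concern nonconvex objectives [8, 15] or nonsmooth ones [22], and nonconvergence of DFP is studied in [14]. Smooth convex counterexamples for other methods are given in [4]. To our knowledge, no failure of (2)–(3) was known in Powell's class of functions.

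The mechanism differs from classical jamming [21], in which nearby constraints force the step sizes to zero. In (2) the unit step is always feasible. However, a step that ends on the boundary may measure almost no curvature, and so make $B_k$ as close to singular as we please. This permits an arbitrarily long sequence of exact line searches with negligible total progress. During these searches another eigenvalue of $B_k$ becomes so large that the next unit step is short. That step ends on the boundary again, and the cycle repeats.

We also prove that a simple safeguard prevents the failure. If $\|d_k\|$ is bounded by a fixed number, which is automatic when $C$ is bounded, then the objective values converge to the minimum with no change to the update (Theorem 3.2).

Section 2 contains the notation and an interpolation lemma for convex $C^2$ functions. Section 3 states the algorithm and proves the positive result. Section 4 constructs the counterexample, and Section 5 gives conclusions.

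## 2 Preliminaries

Norms are Euclidean and the matrices $B$, $M$ are symmetric. For a positive semidefinite $B$ and a vector $d$ with $d^TBd>0$, put

$$B/d:=B-\frac{Bdd^TB}{d^TBd}.$$

Since $p^T(B/d)p=\min_\tau(p+\tau d)^TB(p+\tau d)$, we have

$$0\preceq B/d\preceq B,\qquad \ker(B/d)=\ker B+\mathbb Rd. \tag{4}$$

Thus (3) reads $B_{k+1}=B_k/s_k+y_ky_k^T/y_k^Ts_k$, and it preserves positive definiteness when $y_k^Ts_k>0$.

The following result does not depend on how the vectors $s_k$ are generated.

**Theorem 2.1** (Byrd and Nocedal [5, Theorem 2.1]). *Let $B_0\succ0$ and let $B_k$ be given by the BFGS formula. Suppose that $y_k^Ts_k\ge c_1\|s_k\|^2>0$ and $\|y_k\|^2\le c_2y_k^Ts_k$ for all $k$, with $c_1,c_2>0$. Then there are $c_3,c_4>0$ such that $s_k^TB_ks_k\ge c_3\|s_k\|^2$ and $\|B_ks_k\|\le c_4\|s_k\|$ for infinitely many $k$.*

In Section 4 we first construct the iterates and then find the function. A *jet* is a triple $(x,g,a)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. A function $h$ *interpolates* the jets $(x_k,g_k,h_k)$ if $h(x_k)=h_k$ and $\nabla h(x_k)=g_k$ for all $k$. We write

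$$D_{ik}:=h_i-h_k-g_k^T(x_i-x_k).$$

Condition (a) below is the strict form of the smooth convex interpolation condition of [19]. The proof joins the resulting finite interpolants by smooth maxima, a standard device [3].

**Lemma 2.2.** *Let $(x_k,g_k,h_k)$, $k\ge0$, be jets with $x_k\to\bar x$ and $\|x_i-x_k\|\le R$ for all $i,k$. Split the indices into consecutive nonempty finite blocks $I_0,I_1,\dots$, and put $T_j=\bigcup_{l>j}I_l$. Suppose there are $L_j,w_j>0$ with $\sum_jL_j<\infty$ such that, for every $j$:*

*(a) $D_{ik}>\|g_i-g_k\|^2/(2L_j)$ for distinct $i,k\in I_j$;*

*(b) $D_{ik},D_{ki}\ge3w_j$ and $\|g_i-g_k\|^2\le L_jw_j$ for $i\in I_j$, $k\in T_j$;*

*(c) $2R\|g_i-g_k\|\le w_j$ if $i,k$ both lie in $I_j$ or both lie in $T_j$.*

*Then the jets are interpolated by a coercive convex $C^2$ function whose Hessian is bounded on $\mathbb R^n$ and positive definite at every $x\ne\bar x$.*

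*Proof.* We first set aside a strictly convex part. Let $r_j=\sup\{\|x_k-\bar x\|: k\in I_j\cup T_j\}$, so that $r_j\to0$. Given numbers $\eta_j>0$, choose a continuous $\varrho:[0,\infty)\to[0,1]$ that vanishes only at $0$, equals $1$ for large arguments, and satisfies $\varrho\le\eta_j$ on $[0,r_j]$ for all $j$. Let $Q''=\varrho$, $Q(0)=Q'(0)=0$, and $q(x)=Q(\|x-\bar x\|)$.

The function $q$ is $C^2$ and grows quadratically. Its Hessian has the eigenvalues $Q''(r)$ and $Q'(r)/r$, where $r=\|x-\bar x\|$, so it is bounded and is positive definite off $\bar x$.

The conditions with index $j$ involve only $I_j\cup T_j$, and (a) consists of finitely many strict inequalities. Hence, for small enough $\eta_j$, the jets obtained by subtracting those of $q$ satisfy (a) and the following weaker forms of (b) and (c):

$$D_{ik},D_{ki}\ge2w_j,\qquad\|g_i-g_k\|^2\le2L_jw_j;\qquad\qquad R\|g_i-g_k\|\le w_j. \tag{5}$$

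It suffices to interpolate these new jets, for which we keep the same notation, by a convex $C^2$ function with bounded Hessian. Adding $q$ then gives the result.

Fix $j$ and consider the Moreau envelope

$$x\mapsto\min_p\Big\{\max_{k\in I_j}\Big[h_k+g_k^T(p-x_k)+\frac{\|g_k\|^2}{2L_j}\Big]+\frac{L_j}2\|x-p\|^2\Big\}.$$

It is convex, and its gradient is $L_j$-Lipschitz with values in $\operatorname{conv}\{g_k:k\in I_j\}$. At $p=x_i-g_i/L_j$, the $i$-th bracket exceeds the $k$-th by $D_{ik}-\|g_i-g_k\|^2/(2L_j)>0$. So the envelope equals $h_i+g_i^T(x-x_i)$ near $x_i$. Convolution with an even mollifier of small support gives a $C^\infty$ function $\varphi_j$ with all these properties.

Let $\chi$ be a convex $C^\infty$ function with $\chi(\tau)=\max\{\tau,0\}$ for $|\tau|\ge1/2$. Then $0\le\chi'\le1$ and $0\le\chi''\le c_\chi$ for some constant $c_\chi$. For each $J$, define

$$\psi_J^J=\varphi_J,\qquad\psi_j^J=\varphi_j+w_j\,\chi\Big(\frac{\psi_{j+1}^J-\varphi_j}{w_j}\Big),\quad j=J-1,\dots,0.$$

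With $v=\nabla\psi^J_{j+1}-\nabla\varphi_j$, we have

$$\nabla\psi_j^J=(1-\chi')\nabla\varphi_j+\chi'\nabla\psi_{j+1}^J,\qquad\nabla^2\psi_j^J=(1-\chi')\nabla^2\varphi_j+\chi'\nabla^2\psi_{j+1}^J+\frac{\chi''}{w_j}vv^T. \tag{6}$$

By downward induction, $\nabla\psi_j^J$ takes values in $\operatorname{conv}\{g_k:k\in I_j\cup T_j\}$. Hence $\|v\|^2\le2L_jw_j$ and

$$0\preceq\nabla^2\psi_j^J\preceq\Lambda_jI,\qquad\Lambda_j:=(1+2c_\chi)\sum_{l\ge j}L_l. \tag{7}$$

We claim that $\psi_j^J$ interpolates the blocks $I_j,\dots,I_J$. Assume this for $j+1$, and let $i\in I_j$ and $k\in I_{j+1}\cup\dots\cup I_J$. Convexity and (5) give

$$\psi_{j+1}^J(x_i)\le h_k+\nabla\psi_{j+1}^J(x_i)^T(x_i-x_k)\le h_i-D_{ik}+w_j\le\varphi_j(x_i)-w_j.$$

In the same way, $\varphi_j(x_k)\le\psi_{j+1}^J(x_k)-w_j$. Thus $\psi_j^J=\varphi_j$ near $x_i$ and $\psi_j^J=\psi_{j+1}^J$ near $x_k$, which proves the claim.

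By (7) and the Arzelà–Ascoli theorem, along a subsequence of $J$ the functions $\psi_j^J$ and their gradients converge locally uniformly for every $j$. Applying (6) $j$ times writes $\nabla^2\psi_0^J$ as a locally uniformly convergent term plus a term of norm at most $\Lambda_j$. Since $\Lambda_j\to0$, these Hessians are locally uniformly Cauchy. The limit of $\psi_0^J$ is the required function. $\square$

## 3 The BFGS method and its convergence with bounded directions

Fix $\sigma,\beta\in(0,1)$ and $\eta\in(\sigma,1)$, and write $g_k=\nabla h(x_k)$. The Armijo condition is

$$h(x_k+\alpha d_k)\le h(x_k)+\sigma\alpha g_k^Td_k. \tag{8}$$

A step size $\alpha$ is *feasible* if $x_k+\alpha d_k\in C$.

---

**Algorithm 1:** BFGS over a convex set

**Step 0.** Choose $x_0\in C$ and $B_0\succ0$. Set $k\leftarrow0$.

**Step 1.** Compute the solution of (2), that is,

$$d_k=\arg\min\{g_k^Td+\tfrac12d^TB_kd\mid x_k+d\in C\}.$$

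If $d_k=0$, **stop**.

**Step 2.** Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is given by one of the following rules.

- **(E)** $\alpha_k$ minimizes $h(x_k+\alpha d_k)$ over all feasible $\alpha\ge0$, or over $[0,1]$.
- **(A)** $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ that satisfies (8).
- **(W)** $\alpha_k$ is feasible and satisfies (8), and either $|g_{k+1}^Td_k|\le\eta|g_k^Td_k|$ or $\alpha_k$ is the largest feasible step size.

**Step 3.** If $y_k^Ts_k>0$, compute $B_{k+1}$ by (3). Otherwise keep $B_{k+1}=B_k$. Set $k\leftarrow k+1$ and return to **Step 1**.

---

**Remark 3.1.** *Let $\nabla h$ be $L$-Lipschitz and put $\gamma_k=-g_k^Td_k$. Rule (A) gives $\alpha_k\ge\min\{1,2\beta(1-\sigma)\gamma_k/(L\|d_k\|^2)\}$, and rule (W) gives $\alpha_k\ge\min\{1,(1-\eta)\gamma_k/(L\|d_k\|^2)\}$. Rule (E) decreases $h$ at least as much as (A). So in all cases there is $c>0$ such that*

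$$h(x_k)-h(x_{k+1})\ge c\,\gamma_k\min\{1,\gamma_k/\|d_k\|^2\}. \tag{9}$$

**Theorem 3.2.** *Let $h$ be convex with $L$-Lipschitz gradient on $\mathbb R^n$, and let $\mathcal L=\{x\in C\mid h(x)\le h(x_0)\}$ be bounded. Suppose that one of the following holds:*

*(i) $C$ is bounded, or the constraint $\|d\|\le\Delta$ is added in Step 1 for a fixed $\Delta>0$;*

*(ii) $h$ is $C^2$ and $\nabla^2h\succ0$ at every point of $\mathcal L$.*

*Then Algorithm 1 either stops at a solution of (1) or satisfies $h(x_k)\to\min_Ch$. In case (i), if no update is skipped (for instance, if $h$ is strictly convex), then $h(x_k)-\min_Ch=O(k^{-1/3})$.*

*Proof.* Take $\Delta>\operatorname{diam}C$ if $C$ is bounded and no constraint is added, and $\Delta=\infty$ in case (ii). Let $x_*$ solve (1), let $R>\operatorname{diam}\mathcal L$, and put

$$\tau=\min\{1,\Delta/R\},\qquad\delta_k=h(x_k)-h(x_*),\qquad\mu_k=\frac{\|B_kd_k\|^2}{d_k^TB_kd_k}.$$

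We have $(g_k+B_kd_k)^T(d-d_k)\ge0$ for every $d$ admissible in Step 1. The choice $d=0$ gives $\gamma_k\ge d_k^TB_kd_k$. The choice $d=\tau(x_*-x_k)$ and convexity give $\tau\delta_k\le\gamma_k+R\|B_kd_k\|$. So $d_k=0$ only at a solution, and otherwise

$$\tau\delta_k\le\gamma_k+R\sqrt{\mu_k\gamma_k}. \tag{10}$$

Also, $\|y_k\|^2\le Ly_k^Ts_k$ by cocoercivity of $\nabla h$.

Assume (i). Then $\{d_k\}$ and $\{\gamma_k\}$ are bounded. By (9) and (10), for each $\bar\mu>0$ there is $c'>0$ such that

$$\mu_k\le\bar\mu\quad\Longrightarrow\quad\delta_{k+1}\le\delta_k-c'\delta_k^4\quad\Longrightarrow\quad\delta_{k+1}^{-3}\ge\delta_k^{-3}+3c'. \tag{11}$$

At every update, $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-\mu_k+L$. Hence at least half of the first $K$ updates have $\mu_k\le2(L+\operatorname{tr}B_0)$. Since $\delta_k$ is nonincreasing, (11) shows that it is $O(K^{-1/3})$ after $K$ updates. If there are only finitely many updates, then $\mu_k\le\|B_k\|$ is bounded and (11) applies at every iteration.

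Assume (ii). Then $h$ is strongly convex on $\mathcal L$, and Theorem 2.1 gives infinitely many $k$ with $\gamma_k\ge c_3\|d_k\|^2$ and $\mu_k\le c_4^2/c_3$. Along them $\gamma_k\to0$ by (9), so $\delta_k\to0$ by (10) and monotonicity. $\square$

**Remark 3.3.** *The trace estimate is Powell's [16], and case (ii) is a direct application of [5]. Case (i) is a line search counterpart of trust region results that allow $\|B_k\|$ to grow linearly [18, 20].*

## 4 Nonconvergence under one bound constraint

We now state the main result. Let $\mathbb H=\{x\in\mathbb R^3\mid x_3\ge0\}$.

**Theorem 4.1.** *For any $\sigma,\beta\in(0,1)$ there are a function $h:\mathbb R^3\to\mathbb R$ and a convergent sequence $x_k\to\bar x$ with the following properties.*

*(i) The function $h$ is strictly convex, coercive and $C^2$. Its Hessian is bounded on $\mathbb R^3$ and positive definite at every $x\ne\bar x$.*

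*(ii) Let $C$ be any closed convex set with $\mathbb R^3_+\subset C\subset\mathbb H$. Started from $x_0=(0,0,1)$ and $B_0=I$, Algorithm 1 generates $\{x_k\}$ under rule (E) and under rule (A). The steps also satisfy rule (W), and $y_k^Ts_k>0$ for all $k$.*

*(iii) $\|\nabla h(\bar x)-(1,-1,0)\|\le1/2$. Hence $(0,1,0)$ is a feasible descent direction at $\bar x$, and $\lim_kh(x_k)>\min_Ch$.*

Throughout this section, $e_1,e_2,e_3$ are the coordinate vectors, $E=e_3^\perp$ is the boundary of $\mathbb H$, and $\hat\sigma=\min\{\sigma,1-\sigma\}$. A vector is called *forward* if its first two components are positive. A component of an indexed vector is written as in $(d_k)_3$.

### 4.1 States and moves

A *state* is a triple $S=(x,g,B)$ with $x\in\mathbb H$ and $B\succ0$. Its *direction* $d$ minimizes $g^Td+\frac12d^TBd$ subject to $x+d\in\mathbb H$. If $d\ne0$, then $g^Td<0$.

Suppose that $d$ is forward. Choose $\alpha\in\{1,\beta,\beta^2,\dots\}$, put $s=\alpha d$, and choose $y$ with $t:=y^Ts>0$. The passage from $S$ to

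$$S_+=\big(x+s,\ g+y,\ B/d+yy^T/t\big)$$

is called

- an *exact move* if $(g+y)^Td=0$;
- a *blocked move* if $\alpha=1$, $x_3>0$, $(x+d)_3=0$ and $(g+y)^Td<0$.

To a chain of moves $S_0,S_1,\dots$ we attach jets $(x_k,g_k,h_k)$ by

$$h_{k+1}=h_k+g_k^Ts_k+(1-\sigma)t_k, \tag{12}$$

with $h_0$ arbitrary. Summing (12) gives, for $i<k$,

$$D_{ki}=(1-\sigma)\sum_{i\le l<k}t_l+\sum_{i\le j<l<k}y_j^Ts_l,\qquad D_{ik}=\sigma\sum_{i\le l<k}t_l+\sum_{i\le l<j<k}y_j^Ts_l. \tag{13}$$

**Lemma 4.2.** *Consider an infinite chain of moves with $x_0\in\mathbb R^3_+$, whose jets are interpolated by a differentiable strictly convex $h$. Let $C$ be closed and convex with $\mathbb R^3_+\subset C\subset\mathbb H$. Then the chain is the sequence generated by Algorithm 1 under rules (E) and (A), and it satisfies rule (W).*

*Proof.* All directions are forward, so $x_k+d_k\in\mathbb R^3_+$. Thus $d_k$ also solves the subproblem over $C$.

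In an exact move, $\alpha_k\le1$ and $x_{k+1}$ is the unique minimizer of $h$ on the whole search line. Moreover, $t_k=-g_k^Ts_k$, so (12) is (8) with equality. Every larger step size has a larger value of $h$ and a smaller right-hand side in (8), and is rejected.

In a blocked move, $\alpha_k=1$ is the largest feasible step size and $h$ decreases strictly along the step. Also $t_k<-g_k^Ts_k$, so (8) holds. $\square$

The construction needs states that are arbitrarily close to singular, with the required precision known only later. We therefore work with sequences of states.

**Definition 4.3.** *A sequence of states $S^m=(x^m,g^m,B^m)$ with directions $d^m$ is* degenerate with limit $(x,g,u,M)$ *if*

$$x^m\to x,\qquad g^m\to g,\qquad(d^m)_3\to+\infty,\qquad d^m/(d^m)_3\to u,\qquad B^m/d^m\to M,$$

*where $x\in E$, $u$ is forward, $g^Tu=0$, $g_1>0>g_2$, and $M$ has rank two.*

Necessarily $\ker M=\mathbb Ru$. So the directions are very long, point into $\mathbb H$, and are almost orthogonal to the gradient.

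### 4.2 The constraint produces degenerate states

**Lemma 4.4.** *Let $S=(x,g,B)$ be a state with direction $d$, such that $x_3>0>(x-B^{-1}g)_3$ and $g\notin\mathbb Re_3$. Let $z$ minimize $g^Tz+\frac12z^TBz$ over $E$, and put*

$$\Pi=B^{-1}\operatorname{span}\{g,e_3\}.$$

*There is a unique $u\in\Pi\cap g^\perp$ with $u_3=1$. Suppose that $d$, $z$ and $u$ are forward, and let $g'\perp\Pi$ satisfy $g'_1>0>g'_2$.*

*Then there are positive numbers $\kappa_m\to0$ such that the blocked move from $S$ with $y=\kappa_md$, followed by a suitable exact move, gives a degenerate sequence of states. Its limit is $(x+d+\ell z,\ g',\ u,\ M)$ for some $\ell\in(\beta,1]$ and some $M$.*

*Proof.* The plane $\Pi$ contains $z\ne0$ and $B^{-1}e_3\notin E$, so $\Pi\cap E=\mathbb Rz$. Since $g^Tz<0$, the line $\Pi\cap g^\perp$ is not in $E$. This defines $u$. The constraint is active in the subproblem, so $d_3=-x_3<0$ and $Bd+g\in\mathbb Re_3$. Hence $\Pi=\operatorname{span}\{d,z\}$.

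For small $\kappa>0$, the choice $y=\kappa d$ gives a blocked move to

$$\big(x+d,\ g+\kappa d,\ B/d+\kappa dd^T/\|d\|^2\big).$$

The matrix $B/d$ is positive definite on $E$. So the minimizer $z_\kappa$ of the new model over $E$, and its multiplier $\nu_\kappa$, converge as $\kappa\to0$ to the solution of

$$(B/d)z_0+g=\nu_0e_3,\qquad z_0\in E.$$

Multiplication by $d^T$ gives $g^Td=\nu_0d_3$, so $\nu_0>0$. Therefore $z_\kappa$ is the direction of the new state for small $\kappa$.

The last display also shows that $Bz_0\in\operatorname{span}\{g,e_3\}$, so $z_0=cz$ for some $c$. Minimizing along this line gives $c=z^TBz/z^T(B/d)z\ge1$. Fix a power $\alpha\le1$ of $\beta$ with $\ell:=\alpha c\in(\beta,1]$.

For $\vartheta>0$, make the exact move with step $\alpha z_\kappa$ and new gradient

$$g_{\vartheta,\kappa}=g'-\vartheta e_3-\frac{g'^Tz_\kappa}{\|z_\kappa\|^2}z_\kappa .$$

This vector is orthogonal to $z_\kappa$, so $t=-\alpha(g+\kappa d)^Tz_\kappa>0$. As $\kappa\to0$, we have $g_{\vartheta,\kappa}\to g'-\vartheta e_3$, and the new matrix $B_{\vartheta,\kappa}$ tends to

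$$M_\vartheta=(B/d)/z+\frac{y_\vartheta y_\vartheta^T}{-\ell g^Tz},\qquad y_\vartheta=g'-\vartheta e_3-g.$$

By (4), $\ker M_\vartheta=\Pi\cap y_\vartheta^\perp$. Since $y_\vartheta^Tz=-g^Tz>0$, this kernel is spanned by a vector $u_\vartheta$ with third component $1$. Both $M_\vartheta$ and $u_\vartheta$ are continuous in $\vartheta\ge0$, and $u_0=u$. Furthermore, $(g'-\vartheta e_3)^Tu_\vartheta=-\vartheta$.

Fix $\vartheta>0$ and let $\kappa\to0$. The smallest eigenvalue $\mu>0$ of $B_{\vartheta,\kappa}$ tends to zero, and $\mu B_{\vartheta,\kappa}^{-1}\to u_\vartheta u_\vartheta^T/\|u_\vartheta\|^2$. So $\hat d=-B_{\vartheta,\kappa}^{-1}g_{\vartheta,\kappa}$ satisfies

$$\mu\hat d\to\vartheta u_\vartheta/\|u_\vartheta\|^2.$$

In particular $\hat d_3\to+\infty$, so $\hat d$ is feasible and is the direction of the state. Also $\hat d/\hat d_3\to u_\vartheta$ and $-g_{\vartheta,\kappa}^T\hat d\to+\infty$, whence

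$$B_{\vartheta,\kappa}/\hat d=B_{\vartheta,\kappa}-\frac{g_{\vartheta,\kappa}g_{\vartheta,\kappa}^T}{-g_{\vartheta,\kappa}^T\hat d}\to M_\vartheta .$$

It remains to take $\vartheta=1/m$ and then $\kappa=\kappa_m$ small enough. The limit matrix is $M=M_0$. $\square$

### 4.3 A cycle with arbitrarily small progress

The next proposition is the core of the proof. It leads from one degenerate sequence to another, with arbitrarily small changes of the jets and arbitrarily small curvature.

**Proposition 4.5.** *Let $\{S^m\}$ be degenerate with limit $(x,g,u,M)$, and let $\varepsilon>0$. There are integers $m,N$, a number $w>0$, a chain of exact moves $S_0=S^m,S_1,\dots,S_{N+1}$, and a sequence of continuations by two moves*

$$S_{N+1}\to S_{N+2}^{m'}\to S_{N+3}^{m'},\qquad m'=1,2,\dots,$$

*such that $\{S_{N+3}^{m'}\}$ is degenerate. For every $m'$, with $I=\{0,\dots,N+2\}$, the jets satisfy:*

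*(i) $\|x_k-x\|+\|g_k-g\|+|h_k-h_0|\le\varepsilon$ for $0\le k\le N+3$;*

*(ii) $D_{ik}>\|g_i-g_k\|^2/(2\varepsilon)$ for distinct $i,k\in I$;*

*(iii) $D_{i,N+3},D_{N+3,i}\ge4w$ and $\|g_i-g_{N+3}\|^2\le\varepsilon w/4$ for $i\in I$;*

*(iv) $\|g_i-g_k\|\le w/20$ for $i,k\in I$.*

*Proof.* We divide the argument into five parts.

*Part 1: coordinates.* Choose a basis whose first vector $r\in E$ satisfies $g^Tr=-1$, whose second vector is $(-g_2,g_1,0)$, and whose third vector is $u$. If $T$ is the matrix of this basis, points transform by $T^{-1}$, gradients by $T^T$, and matrices by $B\mapsto T^TBT$. This change preserves the third coordinate of points, the subproblems, the update, and the numbers $t_k$ and $D_{ik}$. It changes norms by at most a fixed factor.

We compute in the new coordinates, where

$$g=-e_1,\qquad u=e_3,\qquad Me_3=0,$$

and $M$ is positive definite on $E$. The word "forward" and the sign conditions on gradients keep their original meaning. Since the second and third basis vectors are forward, so is every vector whose direction is close enough to $e_2$ or to $e_3$.

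The parameters are chosen in this order: a small $\delta>0$, a small $\lambda\in(0,1)$, a large $N$, a large $m$, and finally $m'$.

*Part 2: the limiting matrices.* Put $p=\delta(-1,\lambda,0)$ and $M_0=M$. Define

$$M_{k+1}=M_k/z_k+pp^T,\qquad\text{where }z_k\in E\text{ solves }M_kz_k=e_1 .$$

Let $a_k$ and $b_k$ be the entries $(1,2)$ and $(2,2)$ of $M_k$. Passing from $M_k$ to $M_k/z_k$ changes only the entry $(1,1)$. That entry becomes $a_k^2/b_k$, because the upper $2\times2$ block becomes singular. Hence

$$a_k=a_0-k\delta^2\lambda,\qquad b_k=b_0+k\delta^2\lambda^2,\qquad(M_{k+1})_{11}=a_k^2/b_k+\delta^2 .$$

The number $c:=b_k+\lambda a_k$ does not depend on $k$ and is positive for small $\lambda$. Since $z_k$ is a positive multiple of $(b_k,-a_k,0)$, we get

$$p^Tz_k<0. \tag{14}$$

By induction, every $M_k$ is positive definite on $E$, so the recursion is well defined.

For $\rho\in[\delta,\delta/\sqrt\beta]$, consider the positive definite matrix

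$$B_*=M_N+\rho^2(e_2+e_3)(e_2+e_3)^T .$$

The minimizer of $g^Tz+\frac12z^TB_*z$ over $E$ is

$$z=\gamma\Big(1,\frac{-a_N}{b_N+\rho^2},0\Big),\qquad\frac1\gamma=\frac{a_{N-1}^2}{b_{N-1}}+\delta^2-\frac{a_N^2}{b_N+\rho^2}.$$

Substituting $\lambda a_k=c-b_k$ and $b_N=b_{N-1}+\delta^2\lambda^2$ gives

$$\frac{\lambda^2}\gamma=\rho^2+\frac{c^2}{b_{N-1}}-\frac{(c+\rho^2)^2}{b_N+\rho^2}.$$

The plane $\Pi=B_*^{-1}\operatorname{span}\{g,e_3\}$ is orthogonal to $B_*e_2=(a_N,b_N+\rho^2,\rho^2)$. For large $N$ put

$$g'=-B_*e_2/a_N\perp\Pi,\qquad u'=\Big(0,\frac{-\rho^2}{b_N+\rho^2},1\Big)\in\Pi\cap g^\perp .$$

As $N\to\infty$, uniformly in $\rho$,

$$\gamma=\frac{\lambda^2}{\rho^2}+o(1),\qquad z=\frac{(\lambda^2,\lambda,0)}{\rho^2}+o(1),\qquad g'-g\to\lambda e_2,\qquad u'\to e_3 .$$

We can therefore fix $\lambda$ and then $N$ so that, for all such $\rho$, the vectors $z$ and $u'$ are forward, $g'$ has the signs required in Lemma 4.4, and

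$$e_2^Tz>0,\qquad\gamma\le\|z\|\le\delta,\qquad\|g'-g\|\le\delta,\qquad\|g'-g\|^2\le2\delta^2\gamma/\beta. \tag{15}$$

Finally, $B_*z+g=\nu e_3$ with $\nu=\rho^2e_2^Tz>0$. Thus

$$(-B_*^{-1}g)_3=-\nu\,e_3^TB_*^{-1}e_3<0. \tag{16}$$

*Part 3: exact moves that follow the recursion.* Start from $S_0=S^m$. In Parts 3 and 4 all limits and order symbols refer to $m\to\infty$, with $\delta,\lambda,N$ fixed. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. We construct the moves so that, for $0\le k\le N$,

$$x_k\to x,\quad g_k\to-e_1,\quad(d_k)_3\to+\infty,\quad u_k:=d_k/(d_k)_3\to e_3,\quad B_k/d_k\to M_k. \tag{17}$$

For $k=0$ this is the hypothesis. Assume (17) for some $k\le N$. Then $d_k$ is forward for large $m$, and $\theta_k:=-g_k^Tu_k$ is positive and tends to zero. For a vector $v_k$ with $\omega_k:=v_k^Tu_k>0$, put

$$t_k=\frac{\theta_k^2}{\omega_k^2},\qquad s_k=\frac{t_k}{\theta_k}u_k,\qquad y_k=\sqrt{t_k}\,v_k. \tag{18}$$

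Then

$$y_k^Ts_k=t_k,\qquad g_{k+1}^Tu_k=0,\qquad B_{k+1}=B_k/d_k+v_kv_k^T .$$

This is an exact move provided that $\alpha_k=\theta_k/(\omega_k^2(d_k)_3)$ belongs to $\{1,\beta,\beta^2,\dots\}$.

If $k<N$, take

$$v_k=p+(\omega_k-p^Tu_k)e_3,\qquad\theta_k^{1/3}\le\omega_k\le\theta_k^{1/3}/\sqrt\beta .$$

Over this range of $\omega_k$, the step size tends to zero and varies by the factor $\beta$. So we can make it a power of $\beta$. Note that $s_k\to0$, $y_k\to0$ and $v_k\to p$.

The range of $B_k/d_k$ is $u_k^\perp$, which contains $g_{k+1}$. So there is a unique $\hat z_k\in E$ with $(B_k/d_k)\hat z_k=-g_{k+1}$, and $\hat z_k\to z_k$. Put $\xi_k=-v_k^T\hat z_k/\omega_k$. By (14), $\xi_k\to+\infty$ and $\xi_k\asymp1/\omega_k$. The vector

$$d_{k+1}=\hat z_k+\xi_ku_k$$

is orthogonal to $v_k$, so $B_{k+1}d_{k+1}=-g_{k+1}$. Its third component is $\xi_k>0$, so it is the direction of $S_{k+1}$. Moreover,

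$$B_{k+1}/d_{k+1}=B_k/d_k+v_kv_k^T-\frac{g_{k+1}g_{k+1}^T}{-g_{k+1}^T\hat z_k}\to M_{k+1}.$$

This proves (17) for $k+1$. Since $u_{k+1}=u_k+\hat z_k/\xi_k$ and $\theta_{k+1}=-g_{k+1}^T\hat z_k/\xi_k$, we also have

$$\theta_{k+1}\asymp\omega_k\asymp\theta_k^{1/3},\qquad\|u_{k+1}-u_k\|=O(\theta_{k+1})\qquad(k<N). \tag{19}$$

If $k=N$, take $v_N=\rho_m(e_2+e_3)$, with $\rho_m\in[\delta,\delta/\sqrt\beta]$ chosen to make $\alpha_N$ a power of $\beta$. Along a subsequence, $\rho_m\to\rho$. Then

$$S_{N+1}\to(x,g,B_*),\qquad(x_{N+1})_3>0. \tag{20}$$

*Part 4: the interpolation inequalities for these moves.* We have $t_k\asymp\theta_k^{4/3}$ for $k<N$ and $t_N\asymp\theta_N^2$. By (19), $\theta_{k-1}=o(\theta_k)$ and $t_{k-1}=o(t_k)$ for $1\le k\le N$. Hence

$$g_k-g_i=\sqrt{t_{k-1}}\,\big(v_{k-1}+o(1)\big),\qquad0\le i<k\le N+1. \tag{21}$$

By (18), $y_j^Ts_l=\sqrt{t_j}\,(t_l/\theta_l)\,v_j^Tu_l$. We estimate this product with (19).

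- If $j<l\le N$, then $v_j^Tu_l=\omega_j+O(\theta_l)=O(\theta_l)$, so $y_j^Ts_l=o(t_l)$.
- If $l<j\le N$, then $v_j^Tu_l=\omega_j+O(\theta_j)$ and $\theta_j=o(\omega_j)$, so $y_j^Ts_l>0$ for large $m$.

Now (13) shows that $D_{ik}$ and $D_{ki}$ are at least $(\hat\sigma+o(1))t_{k-1}$ for $i<k\le N+1$. Since $\|v_{k-1}\|^2\le2\delta^2/\beta+o(1)$, for large $m$ we obtain

$$\|g_i-g_k\|^2<\frac{3\delta^2}{\beta\hat\sigma}D_{ik} \tag{22}$$

for all distinct $i,k\le N+1$.

*Part 5: closing the cycle.* By (16) and (20), for large $m$ the constraint is active in the subproblem of $S_{N+1}$, and $d_{N+1}\to z$. The objects that Lemma 4.4 associates with $S_{N+1}$ converge to $z$, $\Pi$ and $u'$. Take as target gradient the projection of $g'$ onto the normal line of the plane of $S_{N+1}$; it tends to $g'$. For each large $m$ the lemma applies, in the original coordinates. It provides continuations indexed by $m'$ whose last states form a degenerate sequence.

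We extend (22) to the index $N+2$. Fix a large $m$ and let $m'\to\infty$, so that $y_{N+1}\to0$ and $t_{N+1}\to0$. For $i\le N$, (13) gives

$$D_{i,N+2}\to D_{i,N+1},\qquad D_{N+2,i}\to D_{N+1,i}+(g_{N+1}-g_i)^Td_{N+1}.$$

The last term is positive by (21), because $v_N^Td_{N+1}\to\rho e_2^Tz>0$ as $m\to\infty$. For the pair $N+1,N+2$, both numbers $D$ are positive multiples of $\kappa_{m'}$, while $\|y_{N+1}\|^2=O(\kappa_{m'}^2)$. So (22) holds for all distinct $i,k\in I$ once $m'$ is large.

Next let $m'\to\infty$ first and then $m\to\infty$. Up to errors that tend to zero, the jets with $k\le N+1$ equal $(x,g,h_0)$, and the last two jets equal

$$(x+z,\ g,\ h_0-\gamma),\qquad\big(x+(1+\ell)z,\ g',\ h_0-\gamma-\sigma\ell\gamma\big),$$

where $\ell\in(\beta,1]$ may depend on $m$. We have $g^Tz=-\gamma$ and $g'^Tz=0$. Hence, up to the same errors,

$$D_{N+3,i}=(1-\sigma)\ell\gamma,\qquad D_{i,N+3}\ge\sigma\ell\gamma\qquad(i\in I).$$

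Put $w=\hat\sigma\beta\gamma/5$. Then (iv) and the first part of (iii) hold for large $m$ and $m'$.

Finally, return to the original coordinates. By (15) and (22), there is a constant $K$, depending only on $\sigma$, $\beta$ and $T$, such that the left side of (i) is at most $K\delta$ and

$$\|g_i-g_k\|^2<K\delta^2D_{ik}\quad(i\ne k\in I),\qquad\|g_i-g_{N+3}\|^2\le K\delta^2w\quad(i\in I).$$

The remaining assertions follow if $\delta$ was chosen small enough. We fix a large $m$ and discard finitely many $m'$. $\square$

### 4.4 Proof of Theorem 4.1

Start from $x_0=(0,0,1)$, $g_0=(-1,-1,2)$, $h_0=0$ and $B_0=I$. Lemma 4.4 applies with

$$d=(1,1,-1),\quad z=(1,1,0),\quad\Pi=\operatorname{span}\{z,e_3\},\quad u=(1,1,1),\quad g'=(1,-1,0).$$

It gives chains $S_0\to S_1^m\to S_2^m$ with $\{S_2^m\}$ degenerate. Put $I_0=\{0,1\}$. As $m\to\infty$, we have $y_0=\kappa_md\to0$, $t_1\to2\ell$ and $y_1^Ts_0\to-g_0^Td>0$. By (13), the numbers $D_{i2}$ and $D_{2i}$ have positive limits for $i\in I_0$, while $D_{01}$ and $D_{10}$ are positive multiples of $\kappa_m$. After discarding finitely many $m$, these chains satisfy (ii)–(iv) of Proposition 4.5, with $I=I_0$ and last index $2$, for a small $w_0>0$ and a large $\varepsilon_0$.

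Now apply Proposition 4.5 repeatedly, with numbers $\varepsilon_1,\varepsilon_2,\dots$ to be specified. The $j$-th application selects one member of the preceding degenerate sequence, which fixes the chain up to that state. It then produces a block $I_j$, a number $w_j$ and a new degenerate sequence. Conditions (i)–(iv) hold whichever member of that sequence is selected next. We obtain an infinite chain of moves, in which the last state of each cycle has the first index of the next block.

If $\varepsilon_j\le2^{-j-4}$ for all $j\ge1$, then (i) shows that the jets converge and that

$$\|x_i-x_k\|\le10,\qquad\|g_k\|\le5,\qquad\big\|\lim_kg_k-(1,-1,0)\big\|\le1/2 .$$

Take $R=10$ and $L_j=\varepsilon_j$. Condition (a) of Lemma 2.2 is (ii), and (c) within $I_j$ is (iv).

Under the above bounds, $D_{ik}$ is Lipschitz in each of its two jets. So by (iii) there is $\tau_j>0$, depending only on $w_j$ and $\varepsilon_j$, with the following property. Condition (b), and condition (c) within $T_j$, hold as soon as every jet of $T_j$ lies within $\tau_j$ of the first one. By (i), that distance is at most $2\sum_{l>j}\varepsilon_l$. It therefore suffices to choose, recursively,

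$$\varepsilon_j=2^{-j-4}\min\{1,\tau_0,\dots,\tau_{j-1}\}.$$

Lemma 2.2 now gives a coercive $C^2$ interpolant $h$ with bounded Hessian. The Hessian is positive definite except possibly at $\bar x=\lim_kx_k$, so $h$ is strictly convex. This proves (i) of the theorem. Lemma 4.2 gives (ii), and (iii) follows from $\nabla h(\bar x)=\lim_kg_k$. $\square$

**Remark 4.6.** *Powell's proof combines the trace estimate with the identity $\det B_{k+1}=\det B_k\cdot y_k^Ts_k/s_k^TB_ks_k$. In an exact move the last ratio is at least $1/\alpha_k$. In a blocked move it has no positive lower bound, even though the line search is exact. The construction shows that one such move per cycle is enough for nonconvergence.*

**Remark 4.7.** *By Theorem 3.2(ii), $\nabla^2h(\bar x)$ must be singular, so the single exceptional point in Theorem 4.1 cannot be removed. At the solution $x_*\ne\bar x$ the Hessian is positive definite. Hence $\nabla h+N_C$ has there the metric regularity assumed in the local theory of [1, 2], and the failure is a global one.*

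**Remark 4.8.** *Nonconvergence occurs in every dimension $n\ge3$. Add $\frac12\sum_{i>3}x_i^2$ to $h$ and start the new variables at zero, where they remain.*

## 5 Conclusions

We studied the BFGS iteration proposed in [1] for minimization over a closed convex set, globalized by a line search. Powell's theorem does not extend to it. For a strictly convex $C^2$ objective in three variables, one bound constraint can make the iterates converge to a nonstationary point, with exact line search as well as with backtracking. For convex objectives with Lipschitz gradient and bounded level sets, a fixed bound on the search directions restores convergence and leaves the update unchanged.

Some questions remain open. Our objective has a continuous Hessian, as in Powell's theorem, but we obtain no Hölder estimate for it. We do not know whether failure is possible with a Lipschitz Hessian, or in two variables. The construction uses steps with extremely small positive $y_k^Ts_k$, so it does not apply to damped [17] or cautious [13] updates. Finally, we do not know the optimal rate in Theorem 3.2(i).
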